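\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\def\Prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The wait for news in gossip networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how often a node of a gossip network learns anything new about a given sensor. We use the slotted model of Selen, Nazarathy, Andrew and Vu, with independent Bernoulli transmission decisions and independent link losses. On every finite network, the mean square wait for the next update lies between the variance of the age of information and four times that variance. The update rate equals the largest atom of the age distribution up to a logarithmic factor, which cannot be removed. For undirected networks of bounded degree, with ideal channels and a common, sufficiently small transmission probability, we show that the fraction of the sensor's packets that a node accepts is at least of order $d^{-1/2}$ and at most of order $R^{-1/2}$. Here $d$ is the distance to the sensor and $R$ is the effective resistance.
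\end{abstract}

\section{Introduction}
We consider a sensor whose measurements spread through a network by gossip. Each node stores the freshest measurement it has seen and rebroadcasts it at random times. Selen, Nazarathy, Andrew and Vu \cite{selen} introduced a Markovian model of such networks and studied the stationary {\em age of information} on lines, trees, stars and rings.

In this model a fresh measurement overwrites an older one wherever it catches up with it. Many measurements therefore never arrive, even over perfect channels, and a node can receive packet after packet without learning anything. The mean age does not reveal this. A vehicle whose picture of a junction is on average one minute old might see that picture refreshed every second, or only every two minutes. This leads to our question: {\em How often does a node learn something new, and can this be read off from the distribution of its age?}

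For general status update systems it cannot. We show that it can when transmission decisions and link losses are independent. Let $A$ be the stationary age at a node and $Q=\max_a\Prob(A=a)$. Let $W$ be the wait for the next update, $\rho$ the rate of updates and $q_s$ the transmission probability of the sensor. Then on every finite network,
\[
\Var(A)\le \E[W^2]\le 4\,\Var(A),\qquad Q\le\rho\le Q\ln\frac{e\,q_s}{Q}\,.
\]
Thus the age cannot wander over a wide range by many small steps: it has silent periods of the same order as its fluctuations. On undirected networks of bounded degree with small transmission probabilities, we also bound $\rho$ in terms of effective resistance. This shows, for instance, that under a small common transmission probability a distant node of a planar grid accepts a vanishing fraction of the sensor's packets, despite the many routes available.

Much is known about the age at a single instant. For continuous time models, Yates \cite{yates1,yates2} and Abd-Elmagid and Dhillon \cite{abd} derived equations for its moments. Nasser, Issa and Abou-Faycal \cite{nasser} and Maranzatto and Michelen \cite{mm} identified its distribution with that of a first-passage time; see also \cite{mu}. Updates, however, concern the age at two instants, and have been studied for special topologies. These include parallel servers \cite{kam} and preemptive servers in tandem \cite{sinha}. On a line the question is one about coalescing random walks, where an inverse square root law is known \cite{reuveni}. The two bounds $Q\le\rho$ and $\E[W^2]\le4\Var(A)$ use only the sawtooth shape of the age process, in the spirit of \cite{inoue}. To our knowledge the two converse bounds are new. We derive them from a correlation inequality of van den Berg, H\"aggstr\"om and Kahn \cite{bhk}.

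Our resistance bound is related to fluctuation lower bounds in planar first-passage percolation \cite{pp,np,chatterjee}. The closest result is that of Elboim \cite{elboim}. For absolutely continuous edge weights on $\mathbb Z^2$, he shows that the passage time over distance $r$ falls in a given unit interval with probability $O(1/\sqrt{\ln r})$. Our weights are geometric, so neither result contains the other. Ours holds on all graphs of bounded degree, and it controls the update rate as well as the atoms. Resistance was used to bound the {\em mean} passage time in \cite{lpp}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:wait} compares the wait with the age and describes networks for which the comparison is exact. Section~\ref{sec:explicit} derives the two-sided bounds above. Section~\ref{sec:large} treats large networks, including the rings of \cite{selen}.

\section{Update modeling}\label{sec:model}
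The network is a finite directed graph with a sensor $s$ and a user $t\ne s$. In slot $n\in\mathbb Z$, node $v$ broadcasts its information about $s$ if $I_v(n)=1$, which has probability $q_v$. The link $(v,u)$ works if $J_{vu}(n)=1$, which has probability $p_{vu}$. Channels are {\em ideal} if every $p_{vu}=1$. Other sensors matter only by limiting $q_v$. The ages satisfy $A_s(n)=0$ and, for $u\neq s$,
\begin{equation}\label{eq:rec}
A_u(n+1)=1+\min\big(\{A_u(n)\}\cup\{A_v(n): I_v(n)J_{vu}(n)=1\}\big).
\end{equation}
We make two assumptions throughout.
\begin{itemize}
\item All the variables $I_v(n)$ and $J_{vu}(n)$ are independent. In particular there is no interference.
\item Some path from $s$ to $t$ has $q_vp_{vu}>0$ on each of its links.
\end{itemize}

The stationary solution of \eqref{eq:rec} can be read from a space-time graph. Its vertices are $(v,n)$, together with auxiliary vertices $[v,n]$. The arc from $(v,n)$ to $(v,n+1)$ is always open. The arc from $(v,n)$ to $[v,n]$ is open if $I_v(n)=1$, and for each link $(v,u)$ the arc from $[v,n]$ to $(u,n+1)$ is open if $J_{vu}(n)=1$. Arcs are thus open independently. Writing $x\to y$ if there is an open directed path from $x$ to $y$, the time-stamp and the age at the user are
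\[
S(n)=\max\{k:(s,k)\to(t,n)\},\qquad A(n)=n-S(n)\ge1 .
\]
The sequence $S(n)$ is non-decreasing. By the second assumption, $A:=A(0)$ has an exponentially decaying tail. We let $A'$ denote an independent copy of $A$, and put
\[
F(a)=\Prob(A\le a),\quad \bar F(a)=1-F(a),\quad h(a)=\Prob(A=a\mid A\ge a),\quad Q=\max_a\Prob(A=a).
\]
The {\em hazard rate} $h(a)$ is defined whenever $\Prob(A\ge a)>0$. Our basic events are
\[
D(k,n)=\{(s,k)\not\to(t,n)\}=\{S(n)<k\},\qquad \Prob(D(k,n))=\bar F(n-k).
\]

An {\em update} occurs at time $n$ if $S(n)>S(n-1)$. The {\em wait} and the {\em update rate} are
\[
W=\max\{w\ge0:S(w)=S(0)\},\qquad \rho=\Prob(W=0).
\]
At each update the user accepts a different packet of the sensor. By the ergodic theorem, $\rho/q_s$ is the long-run fraction of the sensor's packets that the user ever holds.

The independence assumption is essential. Take a line of $d$ ideal links, and suppose instead that all nodes use one common coin with success probability $q$. As with independent coins, $A$ is a sum of $d$ independent geometric variables. But now the packets advance in step and all arrive, so $\rho=q$ and $W$ is geometric, however large $d$ is.

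\section{Waiting times in general networks}\label{sec:wait}
For a single link, $A$ is geometric and $W$ is independent of it. So, given $A=a$, the wait is distributed as the excess of the age distribution over $a$. We show that in every other network the wait is at least this long.

\subsection*{A correlation inequality}
We use the following consequence of \cite[Theorem 3.2]{bhk}. Let the arcs of a finite directed graph be open independently, and let $U$ be the set of vertices reachable from a vertex $x$. Conditionally on $\{x\not\to y\}$, an increasing function of $U$ and a decreasing function of $U$ have non-positive covariance.

\begin{lemma}\label{lem}
For all integers $k'\le k$ and $n\le n'$,
\begin{equation}\label{eq:cor}
\Prob\big(D(k',n)\cap D(k,n')\big)\,\Prob\big(D(k,n)\big)\le\Prob\big(D(k',n)\big)\,\Prob\big(D(k,n')\big).
\end{equation}
\end{lemma}

\begin{proof}
If $k\ge n$, then $D(k',n)$ and $D(k,n')$ depend on disjoint sets of slots and the claim is clear. So let $k<n$ and $\Prob(D(k,n))>0$. Restrict the space-time graph to the times from $k'$ to $n'$, and take $x=(s,k)$ and $y=(t,n)$.

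Let $U_0\not\ni y$ be a possible value of $U$. The event $\{U=U_0\}$ depends only on arcs starting in $U_0$. On this event, no open path ending at $y$ can meet $U_0$. Hence
\[
\Prob\big(D(k',n)\mid U=U_0\big)=\Prob\big(\text{no open path from $(s,k')$ to $y$ avoids $U_0$}\big),
\]
and the right side is increasing in $U_0$. The indicator of $D(k,n')=\{(t,n')\notin U\}$ is decreasing in $U$. So $D(k',n)$ and $D(k,n')$ have non-positive covariance given $D(k,n)=\{x\not\to y\}$. Both are subsets of $D(k,n)$, and \eqref{eq:cor} follows.
\end{proof}

\subsection*{The age and the wait}
\begin{theorem}\label{thm:main}
The hazard rate $h$ is non-decreasing. Moreover, if $\Prob(A=a)>0$ and $w\ge0$, then
\begin{equation}\label{eq:main}
\Prob(W\ge w\mid A=a)\ \ge\ \Prob(A\ge a+w\mid A\ge a).
\end{equation}
\end{theorem}

\begin{proof}
Since $D(-1,a+1)\subseteq D(-1,a)\cap D(0,a+1)$, Lemma~\ref{lem} gives $\bar F(a+2)\bar F(a)\le\bar F(a+1)^2$. As $1-h(a)=\bar F(a)/\bar F(a-1)$, this is the first claim.

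For the second, observe that
\[
\{A=a,\ W\ge w\}=\{S(0)=S(w)=-a\}=D(1-a,w)\setminus D(-a,0).
\]
Lemma~\ref{lem} with $(k',k,n,n')=(-a,1-a,0,w)$ shows that the probability of this event is at least
\[
\bar F(a+w-1)\Big(1-\frac{\bar F(a)}{\bar F(a-1)}\Big)=h(a)\,\Prob(A\ge a+w).
\]
Now divide by $\Prob(A=a)=h(a)\Prob(A\ge a)$.
\end{proof}

For passage times with continuous log-concave weights, a monotone hazard rate also follows from Pr\'ekopa's theorem, since the passage time is concave in the weights. The main content of the theorem is \eqref{eq:main}.

\subsection*{Parallel routes}
The next result shows that Theorem~\ref{thm:main} characterizes the finitely supported age distributions, and that \eqref{eq:main} cannot be improved for any of them. The construction is a slotted infinite server queue.

\begin{theorem}\label{thm:par}
Every finitely supported distribution on $\{1,2,\ldots\}$ with non-decreasing hazard rate is the age distribution of a network for which \eqref{eq:main} is always an equality.
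\end{theorem}

\begin{proof}
Let $h$ be the given hazard rate, with $h(0)=0$, and let $\ell$ be the largest point of the support. For $j=1,\ldots,\ell$, join $s$ to $t$ by a separate directed route of $j$ links. Take every $q_v=1$. The first link of route $j$ fails with probability
\[
c_j=\frac{1-h(j)}{1-h(j-1)}\in[0,1],
\]
and all other links are ideal. Then $D(k,n)$ is the event that the first link of route $j$ fails in slot $i$ for every $(i,j)$ in
\[
\Gamma(k,n)=\{(i,j): 1\le j\le\ell,\ k\le i,\ i+j\le n\}.
\]
For $a\le\ell$ this gives $\bar F(a)=\prod_{b=1}^a\prod_{j=1}^bc_j=\prod_{b=1}^a(1-h(b))$, as required. Since $\Gamma(k',n)\cap\Gamma(k,n')=\Gamma(k,n)$, equality holds in \eqref{eq:cor}, and hence in \eqref{eq:main}.
\end{proof}

\section{Explicit bounds from the age distribution}\label{sec:explicit}
We now turn Theorem~\ref{thm:main} and Lemma~\ref{lem} into bounds that involve only the marginal distribution of the age. None of the constants depends on the network.

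\subsection*{The variance of the age}
\begin{theorem}\label{thm:var}
We have $\Var(A)\le\E[W^2]\le4\,\Var(A)$.
\end{theorem}

\begin{proof}
By \eqref{eq:main}, $\Prob(W\ge w)\ge\sum_a\Prob(A=a)\Prob(A\ge a+w)=\Prob(A'-A\ge w)$. Therefore
\[
\E[W^2]\ge\E\big[((A'-A)^+)^2\big]=\Var(A).
\]

For the upper bound, let $B=\max\{b\ge0:S(-b)=S(0)\}$, and let $Y=A+W$ be the next peak of the age. Shifting time by $b$ gives
\[
\Prob(B=b,\ W=w,\ Y=y)=\Prob(B=0,\ W=b+w,\ Y=y).
\]
So, given $Y$ and $B+W=g$, the wait is uniform on $\{0,\ldots,g\}$. Its conditional second moment is $g(2g+1)/6$, while $A=Y-W$ has conditional variance $g(g+2)/12$. The former is at most four times the latter. Finally, the mean conditional variance of $A$ is at most $\Var(A)$.
\end{proof}

The lower bound is attained by the network of Theorem~\ref{thm:par} for any distribution on $\{1,2\}$. Indeed there $W\le1$ and $\Prob(W=1)=\Prob(A=1)\Prob(A=2)$. Theorem~\ref{thm:var} also gives an operational meaning to the ``volcano curve'' of variances around a ring in \cite{selen}: within a factor of four, it is the mean square wait for news.

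\subsection*{The update rate}
\begin{theorem}\label{thm:rate}
We have $h\le q_s$ and
\[
Q\le\rho\le\E[h(A)]\le Q\ln\frac{e\,q_s}{Q}\,.
\]
\end{theorem}

\begin{proof}
If $A=a$ and $W=w$, then $A(w)=a+w$ and there is an update at time $w+1$. By stationarity,
\[
\Prob(A=a)=\sum_{w\ge0}\Prob(A=a,W=w)\le\sum_{w\ge0}\Prob(A=a+w,W=0)\le\rho .
\]
Taking $w=1$ in \eqref{eq:main} gives $\Prob(W=0\mid A=a)\le h(a)$, so $\rho\le\E[h(A)]$.

The events $\{I_s(0)=0\}$ and $D(1,a)$ are independent and together imply $D(0,a)$. Thus $\bar F(a)\ge(1-q_s)\bar F(a-1)$, that is, $h(a)\le q_s$. Next, for $x>0$ let $a$ be the least value with $h(a)>x$, if there is one. Then $\Prob(h(A)>x)\le\Prob(A\ge a)=\Prob(A=a)/h(a)\le Q/x$. Hence
\[
\E[h(A)]\le\int_0^{q_s}\min(1,Q/x)\,dx=Q\ln(eq_s/Q).\qedhere
\]
\end{proof}

Both ends are sharp. A single link has $\rho=Q$. The network of Theorem~\ref{thm:par} for the uniform distribution on $\{1,\ldots,\ell\}$ has $q_s=1$, $Q=1/\ell$ and
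\[
\rho=\E[h(A)]=\frac1\ell\sum_{j=1}^\ell\frac1j\sim Q\ln(e/Q)\qquad(\ell\to\infty).
\]
Theorem~\ref{thm:rate} also shows that, along any sequence of networks, the accepted fraction $\rho/q_s$ tends to $0$ if and only if $Q/q_s$ does.

\subsection*{The memory of the age process}
One might expect the age to stay correlated for about $\E[A]$ slots, the time that information spends in transit. The following bound involves only the fluctuations of $A$, which may be far smaller. It also bounds the error in a simulation estimate of the mean age.

\begin{theorem}\label{thm:cov}
Let $L=A-A'$. For $w\ge0$ and $n\ge1$,
\[
\Cov\big(A(0),A(w)\big)\le\E\big[L(L-w)^+\big],\qquad
\Var\Big(\frac1n\sum_{i=1}^nA(i)\Big)\le\frac{\E|L|^3}{2n}\,.
\]
\end{theorem}

\begin{proof}
The covariance equals $\sum_{a,b\in\mathbb Z}c_{a,b}$, where $c_{a,b}$ is the covariance of the indicators of $D(-a,0)=\{A(0)>a\}$ and $D(-b,w)=\{A(w)>b+w\}$. If $b\ge a$, the second event implies the first, so $c_{a,b}=F(a)\bar F(b+w)$. If $b<a$, Lemma~\ref{lem} gives $c_{a,b}\le F(b)\,\Prob(D(-a,0)\cap D(-b,w))$. In both cases
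\[
c_{a,b}\le F\big(\min(a,b)\big)\,\bar F\big(\max(a,b+w)\big)=\Prob\big(A'\le a<A,\ A'\le b<A-w\big).
\]
Summing over $a$ and $b$ proves the first bound. The second follows from $\sum_{w\in\mathbb Z}(L-|w|)^+=(L^+)^2$ and the symmetry of $L$.
\end{proof}

\section{Update rates in large networks}\label{sec:large}
We now bound the update rate by the geometry of the network. In this section the network is a connected undirected graph, each edge giving a link in both directions. All degrees are at most $\Delta$, where $\Delta\ge2$. Let $d$ be the graph distance between $s$ and $t$, and $R\le d$ the effective resistance between them when each edge has unit resistance. We refer to \cite[Chapter 2]{lp} for the standard facts on resistance.

\begin{theorem}\label{thm:geo}
\begin{enumerate}
\item[(a)] If $q_vp_{vu}\ge\lambda>0$ on every link, then $\rho\ge Q\ge\lambda/\sqrt{12\,d}$.
\item[(b)] If $q_v\le q\le1/(2e\Delta)$ at every node, then $Q\le\rho\le270\,\Delta^2q/\sqrt R$.
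\end{enumerate}
\end{theorem}

In particular, for ideal channels and a common transmission probability $q\le1/(2e\Delta)$, the accepted fraction satisfies
\begin{equation}\label{eq:sandwich}
\frac1{\sqrt{12\,d}}\ \le\ \frac\rho q\ \le\ \frac{270\,\Delta^2}{\sqrt R}\,.
\end{equation}
Some restriction on $q$ is needed, since $q=1$ gives $\rho=1$ on ideal channels.

Both parts use the slotted version of the first-passage representation of \cite{nasser,mm}. We may assume that all $q_v>0$. Indeed $q_t$ plays no role, and any other node with $q_v=0$ can be deleted without changing the age or decreasing $R$; we then keep the component of $s$ and $t$.

Call $v$ {\em informed} at time $n$ if $(s,0)\to(v,n)$, and let $T$ be the first time at which $t$ is informed. Since $\{T>a\}=D(0,a)$, the variables $T$ and $A$ have the same distribution. The slots of a node matter only from the time it is informed, and these are independent of the past. We may therefore give each node its own i.i.d.\ sequence of slots, which starts when it is informed. In the sequence of $v$, let $\tau_v$ be the index of the first broadcast, and $\tau_v+\sigma_{vu}$ the index of the first broadcast that reaches $u$. The $\tau_v$ are independent and geometric on $\{1,2,\ldots\}$ with parameters $q_v$, and they are independent of the family $(\sigma_{vu})$. Moreover,
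\begin{equation}\label{eq:fpp}
T=\min_\gamma\sum_{(v,u)\in\gamma}(\tau_v+\sigma_{vu}),
\end{equation}
where $\gamma$ ranges over self-avoiding paths from $s$ to $t$. We call the nodes of $\gamma$ other than $t$ its {\em transmitters}.

\subsection*{The lower bound}
We bound the variance by the martingale method of Aldous \cite{aldous}. Let $X_n$ be the set of nodes informed at time $n$. Let $\mu(X)$ be the mean time to inform $t$ when $X$ is initially informed; this is decreasing in $X$.

Suppose $t\notin X$, and let $X^+$ consist of $X$ and its neighbours. A fastest path from $X^+$ to $t$ can be chosen to avoid $X$, and to depend only on the weights of links starting outside $X$. Its first node can be reached from $X$ over one link, whose weight is independent of that choice and has mean at most $1/\lambda$. Thus $\mu(X)\le\mu(X^+)+1/\lambda$.

Since $X_n\subseteq X_{n+1}\subseteq X_n^+$, for $n<T$ the decrement $\mu(X_n)-\mu(X_{n+1})$ lies in $[0,1/\lambda]$. Its conditional mean is $1$, so its conditional variance is at most $1/\lambda-1$. The martingale $\mu(X_n)+\min(n,T)$ starts at $\E[T]$ and converges to $T$ in $L^2$. Therefore
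\[
\Var(A)=\Var(T)\le(1/\lambda-1)\,\E[T]\le d(1-\lambda)/\lambda^2 .
\]
Adding an independent uniform variable on $(0,1)$ to $A$ gives a density bounded by $Q$, and such a density has variance at least $1/(12Q^2)$. So $Q^{-2}\le12\Var(A)+1\le12d/\lambda^2$. Together with Theorem~\ref{thm:rate}, this proves (a).\qed

\subsection*{The upper bound}
By Theorem~\ref{thm:rate} it suffices to bound $\E[h(T)]$. As in \cite{chatterjee,elboim}, the idea is to move the passage time by perturbing many weights slightly. Weights near their minimum cannot be lowered cheaply, so we pass their share of the perturbation to nearby nodes. Perturbations that adapt to the configuration are familiar from statistical mechanics \cite{richthammer}.

\medskip\noindent{\em Step 1: the shares.}
Let $\varphi$ be the electric potential with $\varphi(s)=0$ and $\varphi(t)=1$. Its squared differences along the edges sum to $1/R$. Put $g_v=\max_{u\sim v}(\varphi(u)-\varphi(v))^+$. Each edge contributes to at most one of its endpoints, so
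\begin{equation}\label{eq:energy}
\sum_vg_v^2\le1/R .
\end{equation}
Also, the $g_v$ sum to at least $1$ over the transmitters of any path from $s$ to $t$.

Let $\varepsilon=1/(2e\Delta)$ and $m=\lfloor\varepsilon/q\rfloor\ge1$, so that $q\le1/m\le4e\Delta q$. Call $v$ {\em fast} if $\tau_v\le m$ and {\em slow} otherwise. Nodes are fast independently, each with probability at most $mq\le\varepsilon$. Let $K_v$ be the component of $v$ in the subgraph induced by $v$ and the fast nodes, and set
\[
\theta_v=\sum_{u\in K_v}g_u .
\]
Note that $K_v$ and $\theta_v$ do not depend on $\tau_v$.

Let $\mathcal B$ be the event that some path from $s$ to $t$ has only fast transmitters. It requires a self-avoiding path of $d$ fast nodes starting at $s$. Hence
\begin{equation}\label{eq:bad}
\Prob(\mathcal B)\le(\Delta\varepsilon)^d\le d^{-1/2}\le R^{-1/2}.
\end{equation}
Outside $\mathcal B$, each transmitter of a path $\gamma$ lies in $K_v$, where $v$ is a nearest slow transmitter along $\gamma$. So outside $\mathcal B$, every path $\gamma$ in \eqref{eq:fpp} satisfies
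\begin{equation}\label{eq:share}
\sum_{v\text{ slow transmitter of }\gamma}\theta_v\ge1 .
\end{equation}

\medskip\noindent{\em Step 2: summation by parts.}
Let $\psi(j)=\min(j-1,m)/m$. Then $\psi(1)=0$, and $\psi(\tau_v)=1$ when $v$ is slow. Define
\[
\zeta_v=\psi(\tau_v)-(1-q_v)\psi(\tau_v+1),\qquad Z=\sum_v\theta_v\zeta_v .
\]
We have $-1/m\le\zeta_v\le q$, so $|\zeta_v|\le1/m$. Since $\Prob(\tau_v=j+1)=(1-q_v)\Prob(\tau_v=j)$, every function $H$ of at most linear growth satisfies
\begin{equation}\label{eq:parts}
\E\big[\psi(\tau_v)\big(H(\tau_v)-H(\tau_v-1)\big)\big]=\E[H(\tau_v)\zeta_v],
\end{equation}
where the variable on the left is read as $0$ when $\tau_v=1$. Taking $H=1$ gives $\E[\zeta_v]=0$, and so $\E[Z]=0$.

Let $\Lambda(a)=\sum_{b=1}^ah(b)$. When $\tau_v\ge2$, let $T^v\le T$ be the value of \eqref{eq:fpp} with $\tau_v$ lowered by one. If $v$ is a slow transmitter of a minimizing path, then $T^v=T-1$ and $\Lambda(T)-\Lambda(T^v)=h(T)$. By \eqref{eq:share},
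\[
h(T)\one_{\mathcal B^c}\le\sum_v\theta_v\,\psi(\tau_v)\big(\Lambda(T)-\Lambda(T^v)\big).
\]
Take expectations and apply \eqref{eq:parts} to the term of $v$, conditionally on all variables other than $\tau_v$. Since $h\le q$ and $\E[Z]=0$, we obtain
\[
\E[h(T)]\le q\,\Prob(\mathcal B)+\E\big[(\Lambda(T)-1)Z\big].
\]
Now $1-\Lambda(T)=\sum_{a\ge1}\big(\one_{\{T=a\}}-h(a)\one_{\{T\ge a\}}\big)$ is a sum of martingale differences, and the one indexed by $a$ has variance $(1-h(a))\Prob(T=a)$. Thus $\E[(\Lambda(T)-1)^2]\le1$. By the Cauchy--Schwarz inequality and \eqref{eq:bad},
\begin{equation}\label{eq:hZ}
\E[h(T)]\le q/\sqrt R+\sqrt{\Var(Z)} .
\end{equation}

\medskip\noindent{\em Step 3: the variance of $Z$.}
Let $Z_x$ be the value of $Z$ when $\tau_x$ is replaced by an independent copy. The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that $\Var(Z)\le\frac12\sum_x\E[(Z-Z_x)^2]$.

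Under this replacement the term $\theta_x\zeta_x$ changes by at most $2\theta_x/m$. For $v\ne x$, only $K_v$ can change. Suppose that $u$ belongs to $K_v$ when $x$ is fast, but not when $x$ is slow. Then, with $x$ fast, some self-avoiding path from $v$ to $u$ passes through $x$ and has only fast nodes after $v$. All these nodes lie in $K_x$. So $u\in K_x$, and $v$ has a neighbour in $K_x$. It follows that at most $\Delta|K_x|$ terms with $v\neq x$ change, each by at most $\theta_x/m$. Hence
\[
|Z-Z_x|\le2\Delta|K_x|\theta_x/m .
\]
Using $\theta_x^2\le|K_x|\sum_{u\in K_x}g_u^2$, we get
\[
\Var(Z)\le\frac{2\Delta^2}{m^2}\sum_ug_u^2\sum_x\E\big[|K_x|^3\one_{\{u\in K_x\}}\big].
\]
At most $(e\Delta)^{n-1}$ connected sets of $n$ nodes contain a given node $u$ \cite[Lemma 2.1]{bckl}. For such a set $K$ there are $n$ choices of $x\in K$, and $\Prob(K_x=K)\le\varepsilon^{n-1}$ for each. The inner sum is therefore at most $\sum_{n\ge1}n^42^{1-n}=300$. With \eqref{eq:energy} and $1/m\le4e\Delta q$, this gives
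\[
\sqrt{\Var(Z)}\le4e\sqrt{600}\;\Delta^2q/\sqrt R\le267\,\Delta^2q/\sqrt R .
\]
Substituting in \eqref{eq:hZ} proves (b).\qed

\subsection*{Rings and grids}
Consider the ring of $2M$ nodes with ideal channels, under the policy recommended in \cite{selen}. The sensor has $q_s=\beta=\sqrt2/(2M)$, and every other node has $q_v=(1-\beta)/(2M-1)$. Here $R=d(2M-d)/(2M)\ge d/2$. So for large $M$ the two parts of Theorem~\ref{thm:geo} match, and
\[
\rho=\Theta\Big(\frac1{M\sqrt d}\Big)\qquad\text{uniformly in }1\le d\le M .
\]
The farthest node receives a packet about the sensor every $\Theta(M)$ slots on average, but it is updated only every $\Theta(M^{3/2})$ slots.

Next take any finite connected subgraph of $\mathbb Z^2$, with $s$ and $t$ at $\ell_1$-distance $r\ge2$. At most $8j+4$ edges join the $\ell_1$-spheres of radii $j$ and $j+1$ around $s$. The Nash-Williams inequality gives $R\ge\sum_{j<r}1/(8j+4)\ge\frac18\ln r$. For a common transmission probability $q\le1/(8e)$, the accepted fraction is therefore $O(1/\sqrt{\ln r})$. In the same way, for a common $q\le1/(2e\Delta)$, it tends to zero with the distance from a fixed sensor in finite subgraphs of any recurrent graph of bounded degree.

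\subsection*{Doubled trees}
Finally we show that the upper bound in \eqref{eq:sandwich} can have the right order even when $d$ is much larger than $R$. Let $G_0$ be a single node, which is both first and last. Form $G_{n+1}$ from two copies of $G_n$ by joining a new first node to their first nodes, and a new last node to their last nodes. Let $s$ be the first node of $G_n$, and join the last node to $t$ by a line with $r\ge0$ intermediate nodes. Then we may take $\Delta=3$, and we have $d=2n+r+1$ and $r+1\le R\le r+3$. Take ideal channels and every $q_v=q$.

We use the argument of Dekking and Host \cite{dh}. Let $T_n$ be the least sum of the $\tau_v$ along a path from the first to the last node of $G_n$, both included. In distribution,
\[
T_{n+1}=\tau+\tau'+\min(T_n,T_n'),
\]
where the variables on the right are independent, $T_n'$ is a copy of $T_n$, and $\tau,\tau'$ are geometric with parameter $q$. By induction $T_{n+1}$ is stochastically larger than $T_n$. Taking means,
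\[
\tfrac12\E|T_n-T_n'|=2/q+\E[T_n]-\E[T_{n+1}]\le2/q .
\]
The line adds an independent term of variance at most $r/q^2$. So $\E|A-A'|\le x:=(4+\sqrt{2r})/q$, and some integer $a$ has $\E|A-a|\le x$. By Markov's inequality, half the mass of $A$ lies on at most $4x+1\le5x$ integers. Hence
\[
\frac\rho q\ge\frac Qq\ge\frac1{10qx}\ge\frac1{55\sqrt R}\,.
\]
With $r=0$, a fixed fraction of the measurements survives an arbitrarily long journey through a network of maximum degree three.

\section{Conclusion}
When nodes decide independently and links fail independently, the stationary age distribution says a good deal about the dynamics of a gossip network. Its variance gives the mean square wait for news within a factor of four, and its largest atom gives the update rate within a logarithmic factor. On undirected networks of bounded degree with small transmission probabilities, a large effective resistance forces updates to be rare.

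Some questions remain. We do not know the best upper constant in Theorem~\ref{thm:var}, or whether $\rho$ is always at least a constant multiple of $\E[h(A)]$. The resistance bound gives no decay on the three-dimensional grid, where Theorem~\ref{thm:rate} reduces the question to one about the largest atom of a passage time. It would also be useful to know how much interference the inequality \eqref{eq:main} tolerates.

\end{document}
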